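# Near-Isometric Padding with Subquadratically Many Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an orthogonal projection onto $s$ dimensions distorts the pairwise distances of $n$ points by at most $\delta$. Błasiok and Tsourakakis showed that $O(\epsilon^{-2}\log n)$ further coordinates reduce the distortion to $\delta\epsilon$. We show that the exponent 2 is not optimal for any fixed $s$ once nonlinear coordinates are allowed. For $s\ge4$ and $\delta\le1/2$, it is enough to add
$$\epsilon^{-2s/(s+2)}\,\mathrm{polylog}(n)$$
coordinates, which can be computed in randomized polynomial time. We prove that no map achieves a smaller exponent, and that linear maps cannot beat the exponent 2. The upper bound follows from a new Johnson–Lindenstrauss theorem for point sets of bounded intrinsic dimension.

## 1 Introduction

Random projections preserve all pairwise distances of a dataset but ignore its geometry. Projections fitted to the data, such as PCA, exploit the geometry but may be too inaccurate. We measure the accuracy of a map $f$ on a finite set $T\subset\mathbb R^d$ by
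$$\mathrm{distortion}(f)=\max_{x\ne y\in T}\left|\frac{\|f(x)-f(y)\|}{\|x-y\|}-1\right|.$$
The ADAGIO method keeps a fitted projection and applies a Johnson–Lindenstrauss (JL) map [2] to what the projection discards. Its guarantee is the following.

**Theorem 1 (Błasiok and Tsourakakis [1]).** *Let $T\subset\mathbb R^d$ have $n$ points, and let $P\in\mathbb R^{s\times d}$ have orthonormal rows and distortion at most $\delta$ on $T$. For $0<\epsilon<1$ one can efficiently find, with probability $0.99$, a linear map of distortion at most $\delta\epsilon$ into dimension $s+O(\epsilon^{-2}\log n)$.*

Jain's sharp JL lemma [6] lowers the padding to $O(\epsilon^{-2}\log(2+\epsilon^2n))$. This is the best general bound we know of, and it is still quadratic in $1/\epsilon$.

Both bounds use only the fact that the discarded part of the data is small. The hypothesis also says that the discarded part is a Lipschitz function of $s$ variables. We determine how much this is worth.

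**Contributions.**

- For fixed $s\ge4$ and $\delta\le 1/2$, we reduce the padding to $\epsilon^{-2s/(s+2)}\mathrm{polylog}(n)$ (Theorem 2). For $s\le4$ we obtain the exponent $4/3$. There is no assumption on the aspect ratio of $T$.
- More generally, sets of Assouad dimension $\nu\ge4$ embed with distortion $\epsilon$ into $\epsilon^{-2\nu/(\nu+2)}\mathrm{polylog}(n)$ dimensions (Theorem 3).
- The exponent $2s/(s+2)$ is optimal among all maps, for every $s\ge4$ and every $\delta\le1/2$ (Theorem 4).

For example, if $s=4$ and $\epsilon=n^{-\gamma}$ with $0<\gamma\le1/2$, the padding drops from $n^{2\gamma+o(1)}$ to $n^{4\gamma/3+o(1)}$.

Our map is nonlinear, which Section 4 shows to be necessary, and it is defined only on $T$. Our bound has a higher power of $\log n$ and a constant depending on $s$. It therefore improves on Theorem 1 once $1/\epsilon$ exceeds a power of $\log n$ depending on $s$. For larger $\epsilon$ the earlier bound is better.

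**Roadmap.** Section 2 discusses earlier work. Section 3 constructs and analyzes the embedding. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Related Work

**Random projections.** For arbitrary $n$-point sets, the optimal dimension at distortion $\epsilon$ is $\Theta(\min\{d,n-1,\epsilon^{-2}\log(2+\epsilon^2n)\})$. The lower bound is due to Larsen and Nelson [3, 4] and Alon and Klartag [5], and the upper bound to Jain [6].

**Data-aware linear maps.** NuMax [7] and the methods of [8, 9] search for a good linear map by convex optimization. They do not improve the worst-case padding in Theorem 1, since no linear method can improve its exponent.

**Intrinsic dimension.** Lang and Plaut [12] asked whether doubling subsets of Hilbert space have bi-Lipschitz embeddings into finite dimension. A negative answer appears in [13]. Dimension independent of $n$ is possible for snowflaked distances [10, 11], with bounds that are at least quadratic in $1/\epsilon$. Verma [14] preserves geodesic distances on a smooth manifold by correcting a random projection in the manner of Nash [15]. We also correct a random projection, but we must preserve all Euclidean distances of a set with no smoothness.

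**Borrowed tools.** Our scales are defined by counting points, as in measured descent [16]. Long chains of scales are split in a balanced way, as in box-decomposition trees [17]. The constraints in Lemma 2 form a hyperbolic cross [18], and identity (8) is the IMS localization formula [19]. Our lower bound counts sign patterns as in [22]. Its use of crossing sheets, along which an offset must stay almost constant, follows our recollection of the construction in [13]. No result of that paper is used.

## 3 Proposed Method

The method uses two independent families of Gaussian matrices. Before applying one family, we deform the data slightly so as to cancel the error made by the other. The parameters $K,m$ and the deformations $\omega_\kappa$ are defined below.

> **Algorithm 1.**
>
> 1. Draw independent $m\times d$ matrices $G_1,\dots,G_K,G'_1,\dots,G'_K$ with independent $N(0,1/m)$ entries.
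> 2. Form $E=\frac1K\sum_\kappa G_\kappa^TG_\kappa-I$ and $E'=\frac1K\sum_\kappa G_\kappa'^TG'_\kappa-I$.
> 3. For each $x\in T$, output
> $$g(x)=\frac1{\sqrt{2K}}\Big(G_\kappa\big(x+\omega_\kappa(E';x)\big),\ G'_\kappa\big(x+\omega_\kappa(E;x)\big)\Big)_{\kappa=1}^K .$$

### 3.1 Statements

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $T\subset\mathbb R^d$ have $n\ge2$ points, and let $P\in\mathbb R^{s\times d}$ have orthonormal rows and distortion at most $\delta$ on $T$, where $0<\delta\le1/2$. Put $\nu=\max(s,4)$. For every $0<\epsilon<1$ there is a map $f:T\to\mathbb R^r$ of distortion at most $\delta\epsilon$ with*
$$r=s+O_s\big(\epsilon^{-2\nu/(\nu+2)}\log^Cn\big).$$
*For fixed $s$, it can be found in polynomial time with probability $0.99$.*

Running times count real arithmetic operations and eigendecompositions.

Call $T$ *$(A,\nu)$-homogeneous* if, for all $0<\rho\le R$, every $\rho$-separated subset of diameter at most $R$ has at most $A(R/\rho)^\nu$ points.

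**Theorem 3.** *Let $\nu\ge4$, and let $T\subset\mathbb R^d$ be an $(A,\nu)$-homogeneous set of $n\ge2$ points. For every $0<\epsilon<1$ there is a map $g$ from $T$ into dimension $O_{A,\nu}(\epsilon^{-2\nu/(\nu+2)}\log^Cn)$ such that*
$$\big|\|g(x)-g(y)\|^2-\|x-y\|^2\big|\le\epsilon\|x-y\|^2\qquad(x,y\in T).$$
*For fixed $A,\nu$, it can be found in polynomial time with probability $0.99$.*

*Proof of Theorem 2 from Theorem 3.* The map $P$ changes distances in $T$ by a factor of at most 2. A volume bound in $\mathbb R^s$ therefore shows that $T$ is $(6^s,\nu)$-homogeneous.

Put $x'=(\sqrt\delta\,Px,\ x-P^TPx)$. For $x,y\in T$ we have $\|(I-P^TP)(x-y)\|^2\le2\delta\|x-y\|^2$, so
$$\delta\|x-y\|^2\le\|x'-y'\|^2\le3\delta\|x-y\|^2 .$$
Hence $T'=\{x':x\in T\}$ is $(O_s(1),\nu)$-homogeneous. Apply Theorem 3 to $T'$ with accuracy $\epsilon/3$, and let $f(x)=(\sqrt{1-\delta}\,Px,\ g(x'))$. Since
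$$\|x-y\|^2=(1-\delta)\|Px-Py\|^2+\|x'-y'\|^2,$$
the map $f$ preserves squared distances, and hence distances, with relative error at most $\delta\epsilon$. ∎

The same argument replaces $\max(s,4)$ by any $\nu\ge4$ for which $T$ is $(A,\nu)$-homogeneous, with constants depending only on $A,\nu$. The rest of this section proves Theorem 3.

**Conventions.** Let $h\le1/2$ be a power of two, and put
$$m=\lceil h^{-\nu}\rceil,\qquad\sigma=m^{-1/2}.$$
A Gaussian projection has relative error about $\sigma$, and we aim for $h\sigma$. The assumption $\nu\ge4$ gives
$$\sigma^{3/2}\le h\sigma.\tag{1}$$

Constants in $O(\cdot)$ may depend on $A,\nu$. For a possibly random scalar or vector $Z$, we write $Z=\tilde O(a)$ if $(\mathbb E\|Z\|^2)^{1/2}=O(a\log^{C'}(n/h))$ for an absolute constant $C'$.

All our random quantities are polynomials of bounded degree in Gaussian variables. For degree $j$ and $q\ge2$, hypercontractivity [20, Chapter 5] gives $\|Z\|_{L^q}\le(q-1)^{j/2}\|Z\|_{L^2}$. In particular, $\tilde O$ bounds can be multiplied.

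For a fixed matrix $X$, with the Frobenius inner product,
$$\mathbb E\langle E,X\rangle^2\le2\sigma^2\|X\|_F^2.\tag{2}$$
The same holds with $G_\kappa^TG_\kappa-I$ in place of $E$.

For points $x,y\in T$ we write $v=x-y$, $t=\|v\|$ and $\Delta\phi=\phi(x)-\phi(y)$. Balls are closed, and $aB$ is the concentric dilate of $B$.

### 3.2 A network of cutoffs

A *cutoff* is a smooth function $\chi:\mathbb R^d\to[0,1]$ together with a ball, centered in $T$ and of radius $\ell>0$. We require that $\chi$ is constant outside the ball, $\|\nabla\chi\|=O(1/\ell)$ and $\|\nabla^2\chi\|_{\rm op}=O(1/\ell^2)$.

The first lemma organizes all scales of $T$ so that each point meets only polylogarithmically many corrections.

**Lemma 1.** *There is a directed acyclic graph of polynomial size with degrees $O(1)$, as follows. Each edge $e$ has a stage, one of $K=O(\log^2n)$ colors, and a weight $\psi_e$. The weight is a product of at most four cutoffs, whose balls are called the balls of $e$. The source meets only one edge, which has weight 1 and no balls.*

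*(a) Suppose that $e\ne e'$ have the same color and $\psi_e(x)\psi_{e'}(y)>0$, where $x,y\in T$. Then $x\ne y$, and $e,e'$ have balls $B,B'$ of radius at most $4t$ such that either $x\in B$ and $y\in B'$, or $x\in B\subseteq B'$, or $y\in B'\subseteq B$.*

*(b) For distinct $x,y\in T$, after possibly exchanging them, there is a $k$ with three properties.*

- *(b1) Every ball of an edge of stage at most $k$ that contains $y$ has radius at least $t/63$.*
- *(b2) If an edge of stage greater than $k$ has nonzero weight at $x$ or $y$, then its weight vanishes outside one of its balls, of radius at most $t$.*
- *(b3) On the edges of stage at most $k$, the numbers $\psi_e(y)$ form a unit flow from the source. Each vertex where the flow ends meets an edge with a ball that contains $y$ and has radius in $[t/63,t]$.*

*Proof.* Let $J=\lceil\log_2n\rceil$. Let $\rho_k(x)$ be the least radius of a ball about $x$ containing at least $n2^{-k}$ points of $T$. It is 1-Lipschitz in $x$ and nonincreasing in $k$. It is positive for $k<J$, and $\rho_J=0$ on $T$. Let $\beta_B$ be a radial bump of fixed profile that equals 1 on $\frac12B$ and 0 outside $B$.

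*Windows.* For $0\le k<J$, choose a maximal set of centers $c\in T$ whose balls $B(c,\rho_k(c)/100)$ are disjoint. Call $B_c=B(c,\rho_k(c)/20)$ a window of level $k$. By maximality, the balls $\frac12B_c$ cover $T$.

If $2B_c$ meets $2B_{c'}$ at the same level, their radii are comparable. By homogeneity, each window has $O(1)$ such neighbors. Color the windows of each level with $O(1)$ colors so that neighbors differ. Order them and put
$$\psi_c=\beta_{B_c}\prod_{c'<c}(1-\beta_{B_{c'}}).$$
This is a cutoff with ball $B_c$, and $\sum_c\psi_c=1$ on $T$.

Every window is a vertex. Stage 0 consists of the source edge, followed by an edge of weight $\psi_c$ from its head to each of the $O(1)$ windows of level 0.

*Stage $k$, for $1\le k<J$.* Fix a window $B_c$ of level $k-1$. Let $o$ minimize $\rho_k$ on $T\cap B_c$, and put $\rho=\rho_k(o)$. For $x\in T\cap B_c$,
$$\max(\rho,\|x-o\|/2)\le\rho_k(x)\le\rho+\|x-o\|.\tag{3}$$
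Indeed, if $\rho_k(x)<\|x-o\|/2$, then $2B_c$ contains two disjoint balls with at least $n2^{-k}$ points each. This contradicts the definition of $\rho_{k-1}(c)$.

Put $\chi_j=\beta_{B(o,2^j\rho)}$ for $j\ge0$, and $\chi_{-1}=0$. Only $O(n)$ of the rings $\chi_j-\chi_{j-1}$ are nonzero somewhere on $T\cap B_c$. Make their indices, in order, the leaves of a balanced binary tree rooted at the window. If a non-root node has extreme indices $j_-\le j_+$, give the edge into it the weight
$$\psi_c(\chi_{j_+}-\chi_{j_--1})=\psi_c\,\chi_{j_+}(1-\chi_{j_--1}).$$
Join leaf $j$ to each window $B_{c'}$ of level $k$ by an *exit edge* of weight $\psi_c\chi_j(1-\chi_{j-1})\psi_{c'}$, unless this weight vanishes on $T$.

At every point of $T$, these weights conserve flow and deliver $\psi_{c'}$ to $B_{c'}$. By (3), $\rho_k$ is comparable to $2^j\rho$ on ring $j$ within $T\cap B_c$, so each leaf has $O(1)$ exit edges. Conversely, $B_{c'}$ meets $O(1)$ windows of level $k-1$, because their radii are comparable to $\rho_{k-1}(c')$. For each of them, (3) leaves $O(1)$ choices of $j$. Thus all degrees are $O(1)$.

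*Proof of (a).* Give the edges of stage 0 distinct colors. Color a tree edge by its stage, the color of $B_c$, its depth, and its position modulo 3 within that depth. Color an exit edge, from a separate palette, by its stage, the colors of $B_c$ and $B_{c'}$, and the position of its leaf modulo 3.

Take two edges of equal color. If they involve different windows, then $x$ and $y$ lie in windows with disjoint doubles, and both radii are less than $t$.

Otherwise they come from the same tree. Say the largest index $j$ of $e$ and the smallest index $j'$ of $e'$ satisfy $j'\ge j+3$. Then $\|x-o\|\le2^j\rho$ and $\|y-o\|>2^{j'-2}\rho$, so $t>2^{j'-3}\rho$. The balls of $\chi_j$ and $\chi_{j'-1}$ are as required.

*Proof of (b).* Let $k$ be the last index with $\max(\rho_k(x),\rho_k(y))\ge t/3$, and assume that $y$ attains the maximum. This index exists and is less than $J$. The balls $B(x,\rho_{k+1}(x))$ and $B(y,\rho_{k+1}(y))$ are disjoint, so $\rho_k(x),\rho_k(y)\le4t/3$.

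It follows that windows of level at least $k$ containing $x$ or $y$ have radius at most $t$, which gives (b2). On a ball of radius $\ell$ used in a stage at most $k$ we have $\rho_k\le21\ell$, which gives (b1). The flow in (b3) ends at windows of level $k$ containing $y$, and both radius bounds apply to them. ∎

### 3.3 Local constraints

For each ball we select a subspace and a list of matrices on which the error will be controlled.

**Lemma 2.** *Let $B$ have center $c\in T$ and radius $\ell$. There are a subspace $F_B\ni c$ of dimension $\tilde O(\sqrt m)$, a set $\mathcal X_B$ of $\tilde O(m)$ matrices, and a map $\pi_B:T\cap64B\to\mathbb R^d$ as follows. The set $\mathcal X_B$ is closed under transposition, and its members have Frobenius norm at most 1.*

*(a) For $y\in T$, $\ \mathrm{dist}(y,F_B)\le2\sqrt h\,\max(\ell,\|y-c\|)^2/\ell$.*

*(b) For $x,y\in T\cap64B$, $\ \|\pi_B(x)-x\|\le2h\ell$ and $\Delta\pi_B=\tilde O(t)$.*

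*(c) For $x,y\in T\cap64B$, we can write*
$$(\pi_B(y)-c)(\Delta\pi_B)^T=\sum_{X\in\mathcal X_B}\lambda_XX+Y,\qquad\sum_X|\lambda_X|=\tilde O(\ell t),\quad\|Y\|_F=\tilde O(h\ell t).$$

*Proof.* Let $F_B$ be spanned by $c$ and by a $\sqrt h\,2^i\ell$-net of $T\cap2^iB$ for each $1\le2^i\le2/\sqrt h$. Each net has $O(h^{-\nu/2})$ points. Put $R=\max(\ell,\|y-c\|)$. If $R\le\ell/\sqrt h$, a net point lies within $2\sqrt hR$ of $y$. Otherwise $\|y-c\|\le R\le\sqrt hR^2/\ell$. This proves (a).

For $0\le j\le\log_2(1/h)$, put $\ell_j=2^{-j}\ell$ and take an $\ell_j$-net $Z_j$ of $T\cap64B$. Normalize the functions $(2\ell_j-\|x-z\|)_+$, for $z\in Z_j$, to a partition of unity $\phi_{j,z}$ on that set. Its members are $O(1/\ell_j)$-Lipschitz, and $O(1)$ of them are nonzero at any point. Put $Z_{-1}=\{c\}$ and $\phi_{-1,c}=1$.

Let $\pi_j=\sum_z\phi_{j,z}\,z$, and let $\pi_B$ be the finest of these maps. We have
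$$\pi_j-\pi_{j-1}=\sum_{z\in Z_j,\ z'\in Z_{j-1}}\phi_{j,z}\,\phi_{j-1,z'}\,(z-z').$$
Discarding zero terms and rescaling gives
$$\pi_B=c+\sum_\alpha\varphi_\alpha\theta_\alpha,\qquad\|\theta_\alpha\|\le1.$$
Each index $\alpha$ has a scale $\ell_\alpha=\ell_j$ and a location $z_\alpha\in Z_j$, with $O(1)$ indices for each scale and location. The function $\varphi_\alpha$ is $O(1)$-Lipschitz, has size $O(\ell_\alpha)$, and vanishes outside $B(z_\alpha,2\ell_\alpha)$. Part (b) follows.

Put $R_{\alpha\beta}=\ell_\alpha\ell_\beta/(h\ell)$, which is at least $\max(\ell_\alpha,\ell_\beta)$. Let
$$\mathcal X_B=\{\theta_\alpha\theta_\beta^T:\ \|z_\alpha-z_\beta\|\le5R_{\alpha\beta}\}.$$
Each pair of scales contributes $O\big((\ell/\ell_\alpha)^\nu(R_{\alpha\beta}/\ell_\beta)^\nu\big)=O(h^{-\nu})$ matrices.

The matrix in (c) equals $\sum_{\alpha,\beta}\varphi_\alpha(y)\,\Delta\varphi_\beta\,\theta_\alpha\theta_\beta^T$. This sum has $\tilde O(1)$ nonzero terms, each with coefficient $O(\ell t)$. For a nonzero term that was not selected,
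$$5R_{\alpha\beta}<\|z_\alpha-z_\beta\|\le t+4R_{\alpha\beta}.$$
Hence $R_{\alpha\beta}<t$, and the coefficient is $O(\ell_\alpha\ell_\beta)=O(h\ell t)$. ∎

Correcting $m$ constraints could move a single vector too far. The next lemma removes the few directions in which this can happen.

**Lemma 3.** *Let $F^0\subseteq\mathbb R^d$ be a subspace. Let $\mathcal X$ be a finite set of matrices of Frobenius norm at most 1, closed under transposition. There are a subspace $F\supseteq F^0$ with*
$$\dim F\le\dim F^0+|\mathcal X|\log(1+h^{-2})/\sqrt m$$
*and an orthogonal projection $\mathcal P$ on $\mathbb R^{d\times d}$, commuting with transposition, as follows. Let $Q$ project onto $F^\perp$, and let $(Y_i)$ be an orthonormal basis of the range of $\mathcal P$. Then $Y_i=QY_iQ$, and*
$$\|QXQ-\mathcal PX\|_F\le h\quad(X\in\mathcal X),\qquad\sum_i\|Y_iu\|^2\le2\sqrt m\,\|u\|^2\quad(u\in\mathbb R^d).$$

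*Proof.* Start with $F=F^0$. Let $L:\mathbb R^{\mathcal X}\to\mathbb R^{d\times d}$ send the basis vector of $X$ to $QXQ$, and put $\Gamma=L^*L$. The potential $\log\det(I+h^{-2}\Gamma)$ lies between 0 and $|\mathcal X|\log(1+h^{-2})$.

Put $\mathcal R=L(h^2I+\Gamma)^{-1}L^*$. For a unit vector $u\perp F$, let $\mathcal U$ be the projection $Y\mapsto Yuu^T$. If $\mathrm{tr}(\mathcal U\mathcal R)>\sqrt m$ for some such $u$, add it to $F$. The new Gram matrix is at most $\Gamma-L^*\mathcal UL$. By concavity of $\log\det$, the potential falls by at least $\mathrm{tr}(\mathcal U\mathcal R)>\sqrt m$. Repeating this step therefore stops within the claimed dimension.

At the end, let $\mathcal P$ be the spectral projection of $LL^*$ for eigenvalues at least $h^2$. It commutes with transposition because $LL^*$ does. The first inequality follows from $\|(I-\mathcal P)L\|_{\rm op}\le h$. Since $\mathcal P\preceq2\mathcal R$, every unit $u\perp F$ satisfies
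$$\sum_i\|Y_iu\|^2=\mathrm{tr}(\mathcal U\mathcal P)\le2\sqrt m.$$
Each $Y_i$ vanishes on $F$, so the second inequality holds for all $u$. ∎

For each edge $e$, apply Lemma 3 to the sum of the $F_B$ and the union $\mathcal X_e$ of the $\mathcal X_B$, taken over the balls of $e$. Call the result $F_e,Q_e,\mathcal P_e$.

For each vertex $a$, apply it to the sum of the $F_e$ and the union of the $\mathcal X_e$, taken over the incident edges. Call the result $F_a,Q_a,\mathcal P_a$. Since degrees are bounded, all these subspaces have dimension $\tilde O(\sqrt m)$.

The error left at the vertex $a$ is the symmetric matrix
$$E_a=Q_aEQ_a-\mathcal P_aE.$$
At the source, $E_a=E$. For an edge $e$ from $a$ to $a'$, define
$$\Omega_e=Q_aEQ_{a'}-Q_{a'}EQ_a,\qquad D_e=E_a-E_{a'}+\Omega_e-\mathcal P_e\Omega_e .$$
The last two terms are antisymmetric. They leave the quadratic form unchanged, but they make $D_eu$ short for each fixed $u$.

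**Lemma 4.** *The symmetric part of $D_e$ is $E_a-E_{a'}$, and $D_e=Q_eD_eQ_e$. For fixed vectors $u,u'$ and for $X\in\mathcal X_e$,*
$$u^TD_eu'=\tilde O(\sigma\|Q_eu\|\|Q_eu'\|),\qquad\langle D_e,X\rangle=\tilde O(h\sigma),\qquad D_eu=\tilde O(\sqrt\sigma\,\|Q_eu\|).$$

*Proof.* The identity $D_e=Q_eD_eQ_e$ holds because $F_e\subseteq F_a\cap F_{a'}$. The linear map $E\mapsto D_e$ has norm $O(1)$ for the Frobenius norm, so (2) gives the first bound.

For the second bound, use (2), Lemma 3 and the identities
$$\langle E_a,X\rangle=\langle E,\,Q_aXQ_a-\mathcal P_aX\rangle,\qquad\langle\Omega_e-\mathcal P_e\Omega_e,X\rangle=\langle\Omega_e,\,Q_eXQ_e-\mathcal P_eX\rangle,$$
together with the same identity for $a'$.

For the third bound, write
$$D_e=(Q_a-Q_{a'})E(Q_a+Q_{a'})-\mathcal P_aE+\mathcal P_{a'}E-\mathcal P_e\Omega_e .$$
The matrix $Q_a-Q_{a'}$ has rank $\tilde O(\sqrt m)$. By (2), the first term sends a fixed unit vector to one of mean squared length $\tilde O(\sigma^2\sqrt m)=\tilde O(\sigma)$. For the other three terms, (2) bounds the mean squared length by $O(\sigma^2\sum_i\|Y_iu\|^2)=O(\sigma)$. ∎

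### 3.4 Cancelling the error to first order

Write $\psi_e=\prod_i\chi_i$, where the cutoff $\chi_i$ has ball $B_i$ of radius $\ell_i$. Define
$$\zeta_i=\nabla\chi_i\prod_{j\ne i}\chi_j,\qquad q_i(x)=x^TD_e\,\pi_{B_i}(x),$$
$$w_e(x)=\psi_e(x)D_ex,\qquad b_e(x)=\sum_iq_i(x)\,\zeta_i(x),\qquad b=\sum_eb_e .$$
The field $b_e$ compensates for the variation of the weight. It is defined on all of $T$ because $\zeta_i$ vanishes outside $B_i$.

A smooth nonnegative function has zero gradient at its zeros. Hence $b_e$, like $w_e$, vanishes wherever $\psi_e$ does. By Lemma 1(a), at most $2K$ edges therefore affect any pair $x,y$.

Call a ball of $e$ *active* if it contains $x$ or $y$. An inactive cutoff has the same value and zero gradient at both points, so we may replace it by a constant. If no ball is active, then $\Delta\psi_e=0$ and $b_e(x)=b_e(y)=0$. Otherwise let $\ell_*$ be the least active radius. The definition of a cutoff and Lemma 2 give
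$$|\Delta\psi_e|=O\Big(\frac t{\ell_*+t}\Big),\qquad\|Q_ex\|+\|Q_ey\|=O(\ell_*+t),\qquad\|Q_ex\|\|Q_ey\|=O\big(h(\ell_*+t)^2\big).\tag{4}$$

**Lemma 5.** *For distinct $x,y\in T$,*
$$\Delta b=\tilde O(\sigma t),\qquad\sum_ev^T\Delta(w_e-b_e)=v^TEv+\tilde O(h\sigma t^2).$$

*Proof.* Both statements are symmetric in $x,y$. Order the points and choose $k$ as in Lemma 1(b). By Lemmas 2 and 4,
$$q_i(z)=\tilde O\big(\sigma\sqrt h\,\ell_i\|Q_ez\|\big)\qquad(z\in T\cap64B_i).\tag{5}$$

*Edges of stage greater than $k$.* Suppose that $\psi_e(x)>0$. By (b2), $x$ lies in a ball of $e$ of radius at most $t$, so $\|Q_ex\|=O(\sqrt h\,t)$. Lemma 4, (4) and (5) give
$$v^Tw_e(x)=\tilde O(h\sigma t^2),\qquad b_e(x)=\tilde O(h\sigma t).$$
The same holds at $y$, so these edges contribute only to the error terms.

*Edges of stage at most $k$.* We claim that $\Delta b_e=\tilde O(\sigma t)$ and
$$v^T\Delta(w_e-b_e)=\psi_e(y)\,v^TD_ev+\tilde O(h\sigma t^2).\tag{6}$$
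This is immediate if no ball is active. Otherwise, (b1) shows that $x\in64B_i$ for every active ball. Hence $\|Q_ex\|=O(\sqrt h\,\ell_*)$.

Put $Z=v^TD_ex$. Then
$$v^T\Delta w_e=\psi_e(y)\,v^TD_ev+Z\,\Delta\psi_e .$$
Lemma 4 and (4) give both $Z=\tilde O(\sigma t\ell_*)$ and $Z=\tilde O(h\sigma(\ell_*+t)^2)$.

If $y\in B_i$, then both points lie in $64B_i$. Writing $\pi=\pi_{B_i}$, we have
$$\Delta q_i-Z=v^TD_e(\pi(x)-x)+(y-\pi(y))^TD_e\Delta\pi+\pi(y)^TD_e\Delta\pi=\tilde O(h\sigma\ell_it).$$
The first two terms are bounded by Lemma 2(b) and Lemma 4. For the third, subtract the center of $B_i$, which lies in $F_e$, from $\pi(y)$. Then apply Lemma 2(c), Lemma 4 and (2).

Now expand
$$\Delta b_e=\sum_i\zeta_i(y)\,\Delta q_i+\sum_iq_i(x)\,\Delta\zeta_i,$$
where the first sum is over balls containing $y$ and the second is over active balls. We have $\|\zeta_i\|=O(1/\ell_i)$ and $\|\Delta\zeta_i\|=O(t/(\ell_i\ell_*))$. By (5), $q_i(x)=\tilde O(h\sigma\ell_i\ell_*)$. Since $\sum_i\zeta_i=\nabla\psi_e$, we obtain
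$$\Delta b_e=Z\,\nabla\psi_e(y)+\tilde O(h\sigma t).$$
The first bound on $Z$ now gives $\Delta b_e=\tilde O(\sigma t)$.

It remains to bound $Z\,(\Delta\psi_e-v^T\nabla\psi_e(y))$. The factor in parentheses is $O(t^2/\ell_*^2)$ by Taylor's theorem. It is also $O(1)$, because (b1) gives $\|\nabla\psi_e(y)\|=O(1/t)$. It is therefore $O(t^2/(\ell_*+t)^2)$, and the second bound on $Z$ proves (6).

*Summation.* By (b3), the main terms in (6) telescope to $v^TEv$ minus a convex combination of the numbers $v^TE_av$, where $a$ is a vertex at which the flow ends. For such a vertex, $F_a\supseteq F_B$ for a ball $B$ of radius at most $t$ with $x,y\in64B$. Thus $\|Q_av\|=O(\sqrt h\,t)$. Since $E_a=Q_aE_aQ_a$, (2) gives $v^TE_av=\tilde O(h\sigma t^2)$. ∎

### 3.5 Cancelling the error to second order

The squares $\|\Delta w_e\|^2$ may still have size $\sigma t^2$, as large as the error we set out to remove. We deal with them by giving each color its own block of coordinates and subtracting their means.

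Let $M_e=\mathbb E\,D_e^TD_e$. By Lemma 4, $M_e=Q_eM_eQ_e$ and $\|M_e\|_{\rm op}=\tilde O(\sigma)$. With sums over the edges of color $\kappa$, define
$$W_\kappa=\sum_ew_e,\qquad V_\kappa(x)=\sum_e\psi_e(x)^2M_ex,\qquad\omega_\kappa(E;\cdot)=\frac12\,b-\frac K2\,W_\kappa-\frac{K^2}8\,V_\kappa .$$

**Lemma 6.** *For distinct $x,y\in T$ we have $\Delta\omega_\kappa=\tilde O(\sqrt\sigma\,t)$ and*
$$\frac1K\sum_\kappa\|v+\Delta\omega_\kappa\|^2=t^2-v^TEv+\tilde O(h\sigma t^2).$$

*Proof.* Put
$$z_e=Q_e\big(\psi_e(x)x-\psi_e(y)y\big),\qquad z'_e=Q_e\big(\psi_e(x)^2x-\psi_e(y)^2y\big).$$
By (4), both vectors have length $O(t)$. Hence
$$\Delta W_\kappa=\sum_eD_ez_e=\tilde O(\sqrt\sigma\,t),\qquad\Delta V_\kappa=\sum_eM_ez'_e=\tilde O(\sigma t).$$
Together with Lemma 5, this proves the first claim. Expanding the square and using Lemma 5 and (1),
$$\frac1K\sum_\kappa\|v+\Delta\omega_\kappa\|^2=t^2-v^TEv+\frac K4\sum_\kappa\big(\|\Delta W_\kappa\|^2-v^T\Delta V_\kappa\big)+\tilde O(h\sigma t^2).\tag{7}$$
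We show in three steps that each summand on the right is $\tilde O(h\sigma t^2)$.

*Cross terms.* At most two edges of color $\kappa$ contribute. Suppose there are two. Then one of them, $e$, contributes only at $x$, and the other, $e'$, only at $y$. In each case of Lemma 1(a), Lemma 2(a) gives $\|Q_ex\|\|Q_{e'}y\|=O(ht^2)$. By Lemma 4, the cross term in $\|\Delta W_\kappa\|^2$ is $\tilde O(h\sigma t^2)$.

*Fluctuations.* Splitting $E$ into the contributions of the Gaussian rows writes $D_ez_e=\sum_{i=1}^{Km}\xi_i$, where the $\xi_i$ are independent, identically distributed, centered and of degree two. Let $\Sigma$ be the covariance of $D_ez_e$. Lemma 4 gives $\|\Sigma\|_{\rm op}=\tilde O(\sigma^2t^2)$ and $\mathrm{tr}\,\Sigma=\tilde O(\sigma t^2)$. By independence and hypercontractivity,
$$\mathrm{Var}\,\|D_ez_e\|^2\le2\,\mathrm{tr}(\Sigma^2)+Km\,\mathbb E\|\xi_1\|^4\le2\|\Sigma\|_{\rm op}\mathrm{tr}\,\Sigma+\frac{81(\mathrm{tr}\,\Sigma)^2}{Km}=\tilde O(\sigma^3t^4).$$
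By (1), $\|D_ez_e\|^2=z_e^TM_ez_e+\tilde O(h\sigma t^2)$.

*Means.* Since $M_e$ is symmetric, direct expansion gives
$$z_e^TM_ez_e-v^TM_ez'_e=(\Delta\psi_e)^2\,x^TM_ey.\tag{8}$$
By (4), the right side is $\tilde O(h\sigma t^2)$. ∎

*Proof of Theorem 3.* If $\epsilon<1/n$, an isometric embedding into dimension $n-1$ suffices. Otherwise run Algorithm 1.

Fix $x,y$, and write $u_\kappa=\Delta\omega_\kappa(E;\cdot)$ and $E'_\kappa=G_\kappa'^TG'_\kappa-I$. Then
$$\|G'_\kappa(v+u_\kappa)\|^2=\|v+u_\kappa\|^2+v^TE'_\kappa v+(2v+u_\kappa)^TE'_\kappa u_\kappa .$$
The matrix $E'_\kappa$ is independent of $u_\kappa$. By (2) and Lemma 6, the last term is $\tilde O(\sigma^{3/2}t^2)$. Therefore
$$\frac1K\sum_\kappa\|G'_\kappa(v+u_\kappa)\|^2=t^2-v^TEv+v^TE'v+\tilde O(h\sigma t^2).$$
The other family gives the same formula with $E$ and $E'$ exchanged. Averaging the two cancels both middle terms, so
$$\|g(x)-g(y)\|^2-t^2=\tilde O(h\sigma t^2).$$

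The left side is a Gaussian polynomial of degree at most six. Apply hypercontractivity with $q=\Theta(\log n)$, Markov's inequality and a union bound. With probability $0.99$, all pairs have relative error
$$O\big(h^{1+\nu/2}\log^{C'}(n/h)\big).$$
This is at most $\epsilon$ for some $h$ with $1/h=O\big((\epsilon^{-1}\log^{C'}n)^{2/(\nu+2)}\big)$. The target dimension is then $2Km=O(\epsilon^{-2\nu/(\nu+2)}\log^Cn)$.

The nets are built greedily, and each step in Lemma 3 is an eigenvector computation. Each $M_e$ is computed from the known covariance of $E$. Hence the running time is polynomial. ∎

## 4 Lower Bounds

**Linear maps.** Larsen and Nelson [3] construct a set of $q^{O(1)}$ points in $\mathbb R^q$ on which every linear map of distortion $\epsilon<1/2$ needs $\Omega(\min\{q,\epsilon^{-2}\log q\})$ rows. Let $\mathcal W$ be its normalized secants, and let $e_0$ be a unit vector orthogonal to $\mathbb R^q$.

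Let $T$ be the vertex set of a path whose steps are $e_0$ and all the vectors $e_0\pm\sqrt\delta\,w$ with $w\in\mathcal W$. The projection onto $e_0$ has distortion at most $\delta$ on $T$. If a linear map $\Pi$ has distortion at most $\delta\epsilon$ on $T$, the parallelogram law gives $\|\Pi w\|^2=1\pm O(\epsilon)$ for all $w\in\mathcal W$. For small $\epsilon$ and $q\ge\epsilon^{-3}$, it follows that $\Pi$ has $\Omega(\epsilon^{-2}\log|T|)$ rows. Thus Theorem 2 fails for linear maps, even when $s=1$.

**Arbitrary maps.** We now show that the exponent in Theorem 2 cannot be lowered.

**Theorem 4.** *For each $s\ge4$ there is a $c_s>0$ with the following property. Let $0<\delta\le1/2$, $0<\epsilon<c_s$ and $n\ge\epsilon^{-3}$. There is an $n$-point set $T$ on which some orthogonal projection of rank $s$ has distortion at most $\delta$, while every $f:T\to\mathbb R^r$ of distortion at most $\delta\epsilon$ has*
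$$r\ge c_s\,\epsilon^{-2s/(s+2)}\big/\log^5(1/\epsilon).$$

We use two standard facts.

- **Warren's theorem [21].** A list of $M$ real polynomials of degree at most two in $q\le M$ variables takes at most $(8eM/q)^q$ sign patterns in $\{\pm1\}^M$.
- **JL for inner products** (from [2], by normalization and polarization). Take $M$ vectors split into two families, with norms at most $R$ and $R'$. Their inner products across the two families can be realized to additive error $\gamma$ in dimension $O(1+(RR'/\gamma)^2\log M)$.

*Proof.* Let $N$ be a large power of two, and put $\eta=1/(3\sqrt N)$. Let $\ell=2^J$ be the largest power of two with $\ell^2\le c_0\sqrt N/\log^7N$, where $c_0$ is a small absolute constant. Put $p=N/\ell^2$.

*The point set.* Let $S$ be an $N\times N$ sign matrix. Index its rows by $(a,i)$ and its columns by $(b,i')$, where $a,b\in\{0,\dots,\ell-1\}^2$ and $1\le i,i'\le p$. Let $\alpha_{a,i}$ be the standard basis of $\mathbb R^N$, and let $\beta_{b,i'}$ be the columns of $S/\sqrt N$. All of these are unit vectors.

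Choose an integer $\Lambda=O_s(p^{1/s})$ such that $\{0,\dots,\Lambda-1\}^s$ contains $2p$ disjoint triples of consecutive points in the first coordinate direction. The *cell* $(a,b)$ is the translate of this cube by $\Lambda(a,b,0,\dots,0)$. Label its triples with the $2p$ vectors $\alpha_{a,i}$ and $\beta_{b,i'}$. Thus each label recurs along a two-dimensional sheet of cells, and each $\alpha$-sheet crosses each $\beta$-sheet.

For a triple with midpoint $z$ and label $\theta$, put the points
$$(z-e_1,0),\qquad\big(z,\tfrac12\sqrt\delta\,\theta\big),\qquad(z+e_1,0)$$
into $T\subset\mathbb R^s\oplus\mathbb R^N$. Distinct points differ by at least 1 in the first component and by at most $\sqrt\delta$ in the second. Hence the projection onto $\mathbb R^s$ has distortion at most $\delta$.

*What an embedding provides.* Suppose that $f$ has distortion at most $\delta\epsilon$. For each triple, subtract the average image of the endpoints from the image of the midpoint, and multiply by $2/\sqrt\delta$. In the cell $(a,b)$, call the resulting vectors $X_{a,i}(b)$ and $Y_{b,i'}(a)$.

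Inner products of these vectors are linear combinations of squared distances. Within one cell, or between adjacent cells, they therefore agree with the inner products of the labels up to $O_s(\epsilon\Lambda^2)$. This error is at most $\eta$ provided that
$$C_s\,\epsilon\,N^{1/2+1/s}\log^{14/s}N\le1\tag{9}$$
for a suitable $C_s\ge1$. Take $N$ to be the largest power of two satisfying (9).

All the vectors $X,Y$ then have norm at most 2. Each changes by at most $2\sqrt\eta$ when its argument makes a unit step. Moreover,
$$\big|\langle X_{a,i}(b),Y_{b,i'}(a)\rangle-3\eta\,S_{(a,i),(b,i')}\big|\le\eta.\tag{10}$$

*Compression.* Let $b^{(j)}$ be the lowest corner of the dyadic square of side $2^j$ containing $b$. Suppressing subscripts, write $X=\sum_{j=0}^JX^j$, where
$$X^J=X(0),\qquad X^j(b)=X(b^{(j)})-X(b^{(j+1)})\quad(j<J).$$
Decompose $Y$ in the same way. Each family has $n_j=N\ell^2/4^j$ vectors at level $j$. They have norm at most 4, and also at most $2^{j+2}\sqrt\eta$ when $j<J$.

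For each $(j,j')\ne(J,J)$, use JL to realize the inner products between the $X^j$ and the $Y^{j'}$ to accuracy $\eta/(J+1)^2$. With $k=\min(j,j')$, the new vectors have
$$O\Big(n_k\cdot\frac{4^k\eta\,\log^5N}{\eta^2}\Big)=O\big(N^{3/2}\ell^2\log^5N\big)$$
coordinates in total. Summed over all pairs of levels, this is at most $N^2/20$ if $c_0$ is small enough. The vectors $X^J,Y^J$, which we keep for the pair $(J,J)$, have $2Nr$ coordinates.

*Counting.* The sum of the inner products over all pairs of levels is a quadratic polynomial in these coordinates, and this polynomial does not depend on $S$. Its value is within $\eta$ of the inner product in (10). Its sign is therefore the corresponding entry of $S$.

Suppose that every $S$ admitted an embedding with $r\le N/40$. Then $N^2$ fixed quadratic polynomials in at most $N^2/10$ variables would take all $2^{N^2}$ sign patterns. Warren's theorem allows at most $(80e)^{N^2/10}<2^{N^2}$. Hence some $S$ forces $r>N/40$.

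By the choice of $N$,
$$N=\Omega_s\big(\epsilon^{-2s/(s+2)}\log^{-28/(s+2)}(1/\epsilon)\big),$$
which gives the stated bound. Finally, $|T|=6N\ell^2\le N^{3/2}\le\epsilon^{-3}$. To reach exactly $n$ points, add points $(z,0)$ with unused $z\in\mathbb Z^s$. ∎

## 5 Conclusion

**Summary.** Fix $s\ge4$ and $\delta\le1/2$. Reducing the distortion of an $s$-dimensional projection from $\delta$ to $\delta\epsilon$ costs $\epsilon^{-2s/(s+2)}$ dimensions in the worst case, up to polylogarithmic factors, whenever $n\ge\epsilon^{-3}$. Linear maps need $\epsilon^{-2}$. The same upper bound holds for all sets of Assouad dimension $s$.

**Open Problems.** For $s\le3$ we prove only the upper exponent $4/3$. What is the true exponent there? We have also not optimized the power of $\log n$, the dependence on $s$, or the running time. Can the optimal exponent be attained in time close to that of a random projection?
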